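# EQUIVALENCE AND EXPLICIT ESTIMATION IN GRAPHICAL CHAIN MODELS FOR QUALITATIVE AND QUANTITATIVE VARIABLES

Claude

*Autonomous unpublished manuscript*

We determine when two chain graphs on the same variables specify the same model of conditional Gaussian regressions, assuming that every discrete variable has at least two levels. They do so exactly when they are Markov equivalent and have the same *logit blocks*, which can be read from the graphs. This settles a question of necessity raised by Lauritzen and Wermuth (1989), after one correction to their condition. Almost every distribution in a chain model identifies that model among the chain models with no more parameters. We also divide all chain graphs into three classes according to the maximum likelihood estimate, regarded as a function of the sample weights. In the first class it can always be obtained by quadratures, in the second it can always be obtained if algebraic equations may also be solved, and in the third even this does not suffice.

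*Key words and phrases.* Chain graphs, conditional Gaussian distributions, decomposable models, identifiability, Liouvillian functions, logistic regression, Markov equivalence.

## 1. Introduction

This article answers two questions about the graphical chain models of Lauritzen and Wermuth (1989), cited below as LW. When do two graphs specify the same model? And for which graphs is there a formula for the maximum likelihood estimate?

Consider a study recording blood pressure $\gamma$ and two binary symptoms $\delta_1,\delta_2$, with every pair of variables associated. The variables can be arranged in a dependence chain in thirteen ways, none of which implies any conditional independence. One investigator may regress both symptoms jointly on $\gamma$. Another may regress $\delta_1$ on $\gamma$ and then $\delta_2$ on the other two. A third may treat all variables symmetrically. These are three different families of distributions. Our criterion shows that the thirteen chains give exactly six models, any two of which overlap only in a null set of parameters.

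LW give the equivalence results in their Propositions 5.1 and 8.1–8.3. The comparison of a chain graph with its own undirected version is complete and is due to Frydenberg (1990b). For the comparison with a recursive model, LW give a sufficient condition and conjecture that it is necessary. Frydenberg (1990a) later showed that two chain graphs have the same Markov property exactly when they have the same skeleton and complexes; see Verma and Pearl (1990) for oriented graphs. This also decides equality of models when all variables are of one kind; see Peña (2011) for the Gaussian case. With variables of both kinds, the form of the distributions carries further information about directions. This has been used for particular classes of oriented models by, among others, Janzing, Sun and Schölkopf (2009) and Mishra and Mitra (2026).

Our main result, Theorem 3.1, is a necessary and sufficient condition for equality of the models of *two arbitrary marked chain graphs*. From it we resolve the conjecture (Section 4). We then show that almost every single distribution distinguishes its model from all others with no more parameters (Section 5).

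LW use their equivalence result to show that decomposable models have explicit estimates; see also Frydenberg and Lauritzen (1989). For pure undirected graphs it is known that only decomposable graphs give rational estimates [Geiger, Meek and Sturmfels (2006); Améndola, Dinu, Michałek and Vodička (2024)]. The first of these references gives a four-cycle table whose estimate is not solvable by radicals, and the Gaussian four-cycle leads to a quintic [Drton, Sturmfels and Sullivant (2009)]. Transcendental estimates have been found for Gaussian mixtures by Améndola, Drton and Sturmfels (2016). Theorem 6.1 gives the converse of the decomposability result for all mixed chain models, with exponentials, logarithms and integrals admitted in the formulas. It also isolates an obstruction peculiar to the mixed case, which persists even when arbitrary algebraic equations may be solved.

Graph terminology is collected in Appendix A, and the impossibility proofs are in Appendix B.

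## 2. CG-regressions and chain models

Let $V=\Delta\cup\Gamma$ index the discrete and continuous variables, and write $x=(i,y)$. Every discrete variable has a finite number of levels, at least two. A *CG-polynomial* is a function
$$g(i)+h(i)^{\mathrm T}y-\tfrac12y^{\mathrm T}K(i)y,$$
with no definiteness required of $K(i)$. In the *homogeneous* case $K$ is constant. All results hold in both cases, provided that the models being compared are of the same kind. Identities between densities are understood almost everywhere.

A *CG-regression* of $X_B$ on $X_S$ is a conditional density $\exp\{Q(x_B,x_S)\}/Z(x_S)$, where $Q$ is a CG-polynomial; compare LW, Proposition 2.4. We call the pair $(B,S)$ *regular* if $B\subseteq\Gamma$ or $S\subseteq\Delta$. Then
$$\text{the logarithm of a CG-regression on a regular pair is a CG-polynomial.}\tag{2.1}$$
For $B\subseteq\Gamma$ this follows by evaluating the Gaussian integral $Z$. For $S\subseteq\Delta$ it holds because $Z$ depends on $i$ only.

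Fix a point $x^*=(i^*,0)$. A *term* is a product of indicators of levels other than those of $i^*$, for distinct discrete variables, and a monomial of degree at most two in $y$. In the homogeneous case, monomials of degree two carry no indicators. The terms form a basis for the CG-polynomials.

Let $G$ be a marked chain graph and $\tau$ a chain component. The *closure graph* $G[\tau]$ is the undirected graph on $\tau\cup\mathrm{pa}(\tau)$ in which two vertices are joined if they are adjacent in $G$ or both lie in $\mathrm{pa}(\tau)$. A term is *admissible* for $\tau$ if its variables form a complete set of $G[\tau]$ that meets $\tau$. The model $\mathcal M(G)$ consists of the densities
$$f(x)=\prod_\tau \frac{\exp Q_\tau(x_\tau,x_{\mathrm{pa}(\tau)})}{Z_\tau(x_{\mathrm{pa}(\tau)})},\tag{2.2}$$
where $Q_\tau$ is a linear combination of admissible terms and the normalizing integral $Z_\tau$ is finite. The coefficients are the *canonical parameters*. They are determined by $f$ and range over an open convex set $\Theta_G$.

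A positive density is *$G$-Markovian* if it equals $\prod_\tau f(x_\tau\mid x_{\mathrm{pa}(\tau)})$ and each marginal on $\tau\cup\mathrm{pa}(\tau)$ is Markovian with respect to $G[\tau]$. For positive densities the usual chain Markov properties are equivalent to this, and graphs with the same skeleton and complexes have the same Markovian densities [Frydenberg (1990a); Lauritzen (1996)]. Such graphs are called *Markov equivalent*. The following known form of LW, Proposition 3.1, identifies (2.2) with their model.

**PROPOSITION 2.1.** *A positive density belongs to $\mathcal M(G)$ if and only if it is $G$-Markovian and every $f(x_\tau\mid x_{\mathrm{pa}(\tau)})$ is a CG-regression.*

PROOF. In such a regression, absorb into $Z$ the terms of $Q$ that do not meet $\tau$. Let $u,v$ be nonadjacent in $G[\tau]$, so that at least one lies in $\tau$. They are conditionally independent given the other variables of $G[\tau]$ exactly when the mixed difference of $Q$ in $x_u,x_v$ about $x^*$ vanishes. This difference is the part of $Q$ made up of terms involving both variables. □

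We shall often need simple members of a model. For continuous $v$, let $s_v=x_v$ and let $\mu_v$ be the standard normal law. For discrete $v$, choose a function $s_v$ of the level with values $\pm1$, and a positive distribution $\mu_v$ under which $s_v$ has mean zero. We call the $s_v$ *scores* and write $\mu_A=\prod_{v\in A}\mu_v$.

Every monomial in the scores has a nonnegative $\mu$-integral, which is positive when all exponents are even. Consequently, for small $J>0$, integrals involving $\exp(J\sum s_us_v)$ have convergent expansions with nonnegative coefficients. This device goes back to Griffiths (1967).

## 3. Equivalence of chain models

Call a discrete vertex $\delta$ *exposed* if $G$ contains a path
$$\gamma\to\gamma_1-\cdots-\gamma_k-\delta,\qquad k\ge0,\quad \gamma,\gamma_1,\dots,\gamma_k\in\Gamma,\tag{3.1}$$
read as $\gamma\to\delta$ when $k=0$. A shortest such path is chordless. A chain component contains an exposed vertex exactly when it has a discrete vertex and a continuous parent.

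For such a component $\tau$, let $C$ be the set of its exposed vertices. The pair $(C,\mathrm{pa}(\tau))$ is a *logit block* of $G$. The set $C$ need not be connected, and a vertex of $\mathrm{pa}(\tau)$ need not be adjacent to it.

**THEOREM 3.1.** *Two marked chain graphs $G$ and $H$ on the same variables satisfy $\mathcal M(G)=\mathcal M(H)$ if and only if they have the same skeleton, the same complexes and the same logit blocks.*

Sufficiency comes from describing the model in terms of these three objects alone.

**LEMMA 3.2.** *A positive density $f$ belongs to $\mathcal M(G)$ if and only if*

(a) *$f$ is $G$-Markovian;*

(b) *$f(x_C\mid x_P)$ is a CG-regression for every logit block $(C,P)$;*

(c) *$\log f-\sum_{(C,P)}\log f(x_C\mid x_P)$ is a CG-polynomial.*

PROOF. Remove the exposed vertices from each chain component $\tau$, and call the connected parts that remain *pieces*. Let $B$ be a piece and $S$ its boundary in $G[\tau]$. Then $(B,S)$ is regular. Indeed, a continuous vertex of $S$ is a parent of $\tau$. If $B$ also contained a discrete vertex, the first discrete vertex on a path from that parent through $B$ would be exposed.

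Under (a), separation in the closure graphs gives
$$f=\prod_{(C,P)}f(x_C\mid x_P)\prod_{(B,S)}f(x_B\mid x_S),\tag{3.2}$$
and $f(x_\tau\mid x_{\mathrm{pa}(\tau)})$ is the product of the factors belonging to $\tau$.

Let $f\in\mathcal M(G)$. The factor $f(x_B\mid x_S)$ is the conditional density of $X_B$ given all other variables of $G[\tau]$, so it is a CG-regression. By (2.1) its logarithm is a CG-polynomial. This gives (c). Dividing $f(x_\tau\mid x_{\mathrm{pa}(\tau)})$ by these factors gives (b).

Conversely, assume (a)–(c). The second product in (3.2) is $\exp Q$ for a CG-polynomial $Q$. Take a piece $B$ from the last chain component that has one. The variables $x_B$ occur in only one factor of that product, so this factor is proportional to $\exp Q$ as a function of $x_B$. Fixing the variables outside $B\cup S$ shows that it is a CG-regression, and (2.1) applies. Divide by it and repeat. Thus the logarithm of every factor in the second product is a CG-polynomial. Together with (b), this shows that each $f(x_\tau\mid x_{\mathrm{pa}(\tau)})$ is a CG-regression, and Proposition 2.1 applies. □

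For necessity we compare induced subgraphs.

**LEMMA 3.3.** *If $\mathcal M(G)\subseteq\mathcal M(H)$, then $\mathcal M(G_A)\subseteq\mathcal M(H_A)$ for every $A\subseteq V$.*

PROOF. For $g\in\mathcal M(G_A)$, the density $f=g\,\mu_{V\setminus A}$ has the form (2.2) for $G$, and therefore also for $H$. Let $\sigma$ be a component of $H$ and $W$ the union of the earlier components. By independence,
$$f(x_\sigma\mid x_W)=g(x_{\sigma\cap A}\mid x_{W\cap A})\,\mu_{\sigma\setminus A}(x_{\sigma\setminus A}).$$
Fix the variables outside $A$. The conditional density of $g$ on the right is then proportional, in $x_{\sigma\cap A}$, to the exponential of the restriction of $Q_\sigma$. Each term of this restriction that meets $\sigma\cap A$ is admissible for one component of $H_A$ inside $\sigma$. The conditional density therefore splits into the factors required by (2.2) for $H_A$. □

Let $\Pi(G)$ be the set of all parents of components that contain an exposed vertex. This set is determined by the model.

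**LEMMA 3.4.** *We have $v\notin\Pi(G)$ if and only if, for every $f\in\mathcal M(G)$, the function $\log f$ is the sum of a CG-polynomial and a function not depending on $x_v$.*

PROOF. If $v\notin\Pi(G)$, the assertion follows from (2.1) and (2.2).

Now let $v$ be a parent of a component $\tau$ with an exposed vertex. Let $\gamma$ be a continuous parent of $\tau$, with $\gamma=v$ if $v$ is continuous, and put $z=x_\gamma$. Give every other component the density $\mu$. Give $\tau$ a conditional density proportional to
$$\mu_\tau\exp\Big(J\sum s_us_w\Big),$$
where the sum runs over the lines of $\tau$ and the arrows from $\{v,\gamma\}$ into $\tau$, and $J>0$ is small.

The continuous variables of $\tau$ have concentration matrix $I-JE$, where $E$ is their adjacency matrix. Its inverse is $\sum_mJ^mE^m$. Integrating these variables out shows that $\log Z_\tau$ is a CG-polynomial plus
$$\Lambda(z)=\log \mathrm E\big(e^{za}\big),\qquad a=\sum_{\delta\in\tau\cap\Delta}a_\delta s_\delta .$$
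The expectation refers to the conditional law of $X_\tau$ at $z=0$. The constants $a_\delta$ are nonnegative, and $a_\delta>0$ if $\delta$ is reached from $\gamma$ by a path (3.1). There is at least one such $\delta$.

If $v=\gamma$, the stated decomposition of $\log f$ would make $\Lambda$ a polynomial. Since $a$ is bounded, $\Lambda$ would then be linear and $a$ constant, which is false.

If $v$ is discrete, there are two functions $\Lambda_\pm$, corresponding to $s_v=\pm1$, and their difference would be a polynomial. Both equal $z\max a+O(1)$ as $z\to+\infty$, so the difference would be constant. By symmetry, however, $\Lambda_-'(0)=-\Lambda_+'(0)$. Moreover $\Lambda_+'(0)=\sum a_\delta\mathrm E(s_\delta)>0$, because the expansion of the integral defining $\mathrm E(s_\delta)$ has nonnegative terms, and a path from $v$ to $\delta$ contributes a positive one. This is a contradiction. □

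PROOF OF THEOREM 3.1. Sufficiency is immediate from Lemma 3.2. Suppose that the models are equal. By Lemmas 3.3 and 3.4,
$$\mathcal M(G_A)=\mathcal M(H_A),\qquad \Pi(G_A)=\Pi(H_A)\qquad\text{for all }A\subseteq V.\tag{3.3}$$

*Skeleton and complexes.* Sets $A$ of size two show that the skeletons agree. Suppose that some complex occurs in only one graph, and choose one with the fewest vertices. Say it is $p\to v_1-\cdots-v_k\leftarrow p'$ in $G$, with vertex set $A$. By minimality, $H_A$ is a path without complexes. Hence $p$ and $p'$ are conditionally independent given the $v_j$ throughout $\mathcal M(H_A)$.

In $\mathcal M(G_A)$, give $p,p'$ the law $\mu$, and put an interaction $Js_us_w$ on each edge, with $J>0$ small. The normalizing constant $Z(s_p,s_{p'})$ has an expansion with nonnegative coefficients and only monomials of even total degree. The coefficient of $s_ps_{p'}$ is positive. Thus
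$$Z(1,1)Z(-1,-1)>Z(1,-1)Z(-1,1),$$
and the conditional independence fails. So the complexes agree.

*Exposed vertices.* Let $A$ be the vertex set of a chordless path (3.1) in $G$. Then $\gamma\in\Pi(G_A)=\Pi(H_A)$. As $\delta$ is the only discrete vertex of $A$, this forces $H_A=G_A$. By symmetry, the two graphs have the same exposed vertices.

Fix an exposed $\delta$ and such a path. Let $\tau$ be the component of $\delta$ in $G$. Let $D=D(\delta)$ consist of the vertices reached from $\delta$ along lines common to $G$ and $H$. Then $D$ contains $\gamma_1,\dots,\gamma_k$, and $\gamma$ is a parent of $D$ in both graphs.

*The set $D$ has the same parents in both graphs.* Let $v\neq\gamma$ be a parent of $D$ in $H$, and put $A=D\cup\{\gamma,v\}$. Then $v\in\Pi(H_A)=\Pi(G_A)$. A component of $G_A$ not containing $v$ is either $D$ or $\{\gamma\}$, and only the first has a discrete vertex. So $v$ is a parent of $D$ in $G$. The converse is symmetric. It follows that
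$$\text{a line }d-v\text{ of }G\text{ with }d\in D,\ v\notin D\text{ is an arrow }d\to v\text{ in }H.\tag{3.4}$$

*Every exposed vertex of $\tau$ lies in $D$.* Otherwise $\tau$ contains a second set $D'=D(\delta')$, disjoint from $D$. A shortest path in $\tau$ from $D$ to $D'$ is chordless. By (3.4), in $H$ its first edge points away from $D$ and its last edge points away from $D'$. This is impossible for a single edge. A longer path would contain a complex of $H$ that consists of lines in $G$, which is also impossible.

*Every parent of $\tau$ is a parent of $D$.* Suppose that the parent $p$ is not. Take a shortest path in $G$ of the form
$$d-v_1-\cdots-v_m\leftarrow p,\qquad d\in D,\quad m\ge1.$$
It is chordless and contains no complex of $G$, hence none of $H$. Since $d\to v_1$ in $H$, all its arrows in $H$ point away from $d$.

For $A=D\cup\{v_1,\dots,v_m,p,\gamma\}$ we have $p\in\Pi(G_A)=\Pi(H_A)$. Thus $H_A$ has an arrow out of $p$. The only possible neighbours of $p$ in $A$ are $v_m$ and $\gamma$. The arrow $p\to v_m$ has just been excluded, and $p\to\gamma$ would close a directed cycle through $D$. This is a contradiction.

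The logit block of $G$ containing $\delta$ therefore consists of the exposed vertices of $D$ and the parents of $D$. By symmetry the same holds for $H$, and the blocks agree. □

In the example of the introduction, six of the thirteen chains have no logit block. Each of the others has one of the following five collections of blocks:

- the single block $(\{\delta_1,\delta_2\},\{\gamma\})$;
- the single block $(\{\delta_2\},\{\gamma,\delta_1\})$, or its mirror image;
- the two blocks $(\{\delta_1\},\{\gamma\})$ and $(\{\delta_2\},\{\gamma,\delta_1\})$, or their mirror image.

For a second example, take the arrows $\gamma\to\delta_1$, $\gamma\to\delta_2$ and the lines $\delta_1-\delta_3-\delta_2$. Replacing the last line by $\delta_3\leftarrow\delta_2$ changes neither the Markov property nor any edge pointing into an exposed vertex. It nevertheless changes the model, since the block $(\{\delta_1,\delta_2\},\{\gamma\})$ is split.

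## 4. Chain models and recursive models

Let $\prec$ be a complete ordering compatible with a dependence chain of $G$, so that it lists the elements of the chain one after another. The oriented graph $G^\prec$ directs every edge forward. Write $\mathrm{pr}(v)$ for the neighbours of $v$ that precede it.

**PROPOSITION 4.1.** *We have $\mathcal M(G)=\mathcal M(G^\prec)$ if and only if the following hold for every vertex $v$ with a preceding neighbour in its own chain component $\tau$:*

(i) *any two vertices of $\mathrm{pr}(v)$, at least one of which lies in $\tau$, are adjacent;*

(ii) *$v\in\Gamma$ or $\mathrm{pr}(v)\subseteq\Delta$.*

PROOF. If (i) fails, $G^\prec$ has a complex that $G$ lacks. If (ii) fails, $(\{v\},\mathrm{pr}(v))$ is a logit block of $G^\prec$ whose parent set meets $\tau$, so it is not a block of $G$. Theorem 3.1 gives necessity.

Assume (i) and (ii). Consider a chordless path in $\tau\cup\mathrm{pa}(\tau)$ with interior in $\tau$ and at least two vertices in $\tau$. By (i), the vertex of this path that comes last under $\prec$ is an endpoint, and it lies in $\tau$.

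It follows that $G$ has no complex with two or more interior vertices. With (i), this shows that $G$ and $G^\prec$ have the same complexes. Let $v_0$ be the first vertex of $\tau$. Applying the observation to shortest paths from $v_0$ shows that every other vertex of $\tau$ has a preceding neighbour in $\tau$, and that $\mathrm{pr}(v_0)=\mathrm{pa}(\tau)$.

Applied to a chordless path (3.1), the observation shows that $\delta$ comes last, so that $\mathrm{pr}(\delta)$ contains a continuous vertex. By (ii), $\delta=v_0$. Hence the logit blocks of both graphs are exactly the pairs $(\{v_0\},\mathrm{pa}(\tau))$ with $v_0\in\Delta$ and $\mathrm{pa}(\tau)\not\subseteq\Delta$. □

REMARK 4.2. Condition (i) is the local reducibility of LW. Their definition of local *strong* reducibility has $v\in\Gamma$ in place of (ii). In that form the condition of their Proposition 8.2 is not necessary, as two discrete vertices joined by a line show. With (ii), their conjecture is true.

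REMARK 4.3. An undirected graph has no complexes and no logit blocks. So $G$ has the model of its skeleton exactly when it has no complex and no exposed vertex, which recovers LW, Proposition 8.1. Applied to $G^\prec$, this also shows that the condition of their Proposition 8.3 is necessary.

## 5. Identification from one distribution

Write $f_\theta$ for the member of $\mathcal M(G)$ with parameter $\theta$, and $\dim G$ for the dimension of $\Theta_G$. The next argument uses analyticity in the manner familiar from faithfulness proofs [Meek (1995)].

**LEMMA 5.1.** *Either $\mathcal M(G)\subseteq\mathcal M(H)$, and the resulting map $\Theta_G\to\Theta_H$ is analytic and injective, or $\{\theta:f_\theta\in\mathcal M(H)\}$ is a Lebesgue null set.*

PROOF. The density $f_\theta(x)$ is continuous in $x$ and analytic in $\theta$. Let $\sigma$ be the last component of $H$. Membership of $\mathcal M(H)$ requires
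$$\log f_\theta(x)-\log f_\theta(x^*_\sigma,x_{V\setminus\sigma})$$
to lie in the span of the terms admissible for $\sigma$. Membership of a finite-dimensional function space is expressed by linear relations among function values, and these are analytic in $\theta$. If the requirement fails for one $\theta$, it therefore holds only on a null set.

Otherwise the coefficients are analytic in $\theta$. They define a CG-regression $k_\theta$, integrability being inherited from $f_\theta$. The ratio $f_\theta/k_\theta$ is the marginal density on $V\setminus\sigma$, and is again continuous in $x$ and analytic in $\theta$. It belongs to $\mathcal M(H_{V\setminus\sigma})$ exactly when $f_\theta\in\mathcal M(H)$. Repeat the argument with the remaining components. Injectivity holds because $f_\theta$ determines $\theta$. □

**PROPOSITION 5.2.** *For almost every $\theta\in\Theta_G$, every $H$ with $f_\theta\in\mathcal M(H)$ has $\dim H\ge\dim G$, with equality exactly when $\mathcal M(H)=\mathcal M(G)$. Markov equivalent graphs have the same dimension. If their logit blocks differ, the intersection of their models is a null set in each parameter space.*

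PROOF. There are finitely many graphs $H$. Outside one null set, therefore, $f_\theta\in\mathcal M(H)$ implies $\mathcal M(G)\subseteq\mathcal M(H)$. The continuous injection of Lemma 5.1 then gives $\dim G\le\dim H$. If equality holds, its image is open by invariance of domain, and Lemma 5.1 with the roles reversed gives $\mathcal M(H)\subseteq\mathcal M(G)$. Conversely, equal models have equal dimensions.

The dimension is the number of admissible terms. We claim that a set $c$ is complete in some $G[\tau]$ and meets $\tau$ exactly when the following holds: some $v\in c$ is adjacent to all other vertices of $c$, and $u\to v\leftarrow w$ for every nonadjacent pair $u,w$ in $c$.

For necessity, take $v\in c\cap\tau$. For sufficiency, let $\tau$ be the last component meeting $c$. A vertex with a nonneighbour in $c$ is a parent of $v$, so it is not in $\tau$. Each vertex of $c\cap\tau$ is thus adjacent to all the others, as required.

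The criterion involves only the skeleton and complexes, so Markov equivalent graphs have equal dimensions. The last assertion now follows from the first and Theorem 3.1. □

## 6. Decomposability and explicit estimates

A *family of samples* consists of finitely many fixed observations with positive weights, which play the role of relative frequencies. The weights depend affinely on a parameter $r$ in a connected open set $U\subseteq\mathbb R^n$. We require the weighted likelihood to have a unique maximizer $\hat f_r\in\mathcal M(G)$ for each $r\in U$.

Consider towers $\mathbb C(r)=F_0\subseteq\cdots\subseteq F_m$ of fields of meromorphic germs at a point of $U$. At each step $F_j=F_{j-1}(t)$, where one of the following holds:

1. all partial derivatives of $t$ belong to $F_{j-1}$;
2. all logarithmic partial derivatives of $t$ belong to $F_{j-1}$;
3. $t$ is algebraic over $F_{j-1}$.

A germ in such a tower is *Liouvillian*. It is *expressible by quadratures* if steps 1 and 2 suffice. These two steps already allow radicals, exponentials, logarithms and indefinite integrals.

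We say that the estimate has either property at a point if $r\mapsto\hat f_r(x)$ has it there for every $x$. The canonical parameters then have the same property. Indeed, the procedure in Lemma 5.1 recovers them from finitely many values of $\hat f_r$ by arithmetic, logarithms, exponentials and square roots.

A *forbidden path* is a chordless path with discrete endpoints and a nonempty continuous interior.

**THEOREM 6.1.** *Every marked chain graph $G$ falls into one of three classes.*

(I) *There is no exposed vertex, and no closure graph has a forbidden path or a chordless cycle of length at least four. Then $\mathcal M(G)$ is the model of an oriented graph in which no discrete vertex has a continuous parent. On every family, the estimate is everywhere expressible by quadratures.*

(II) *There is no exposed vertex and no closure graph has a forbidden path, but some closure graph has a chordless cycle of length at least four. Then the estimate is everywhere Liouvillian on every family. On some family it is nowhere expressible by quadratures.*

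(III) *There is an exposed vertex, or some closure graph has a forbidden path. Then on some one-parameter family the estimate is nowhere Liouvillian.*

PROOF. The negative assertions are proved in Appendix B.

In class (I), suppose first that $\tau$ contains a discrete vertex, so that $\mathrm{pa}(\tau)\subseteq\Delta$. Following Leimer (1989), add to $G[\tau]$ a vertex $\star$ adjacent to all discrete vertices. A chordless cycle of length at least four through $\star$ would give a forbidden path, so the enlarged graph is triangulated. Choose a perfect numbering that begins with $\star$, followed by $\mathrm{pa}(\tau)$. The preceding neighbours of a discrete vertex are then adjacent to $\star$, and so are discrete. If $\tau\subseteq\Gamma$, choose a perfect numbering of $G[\tau]$ beginning with $\mathrm{pa}(\tau)$.

These numberings give an ordering that satisfies Proposition 4.1, and in $G^\prec$ no discrete vertex has a continuous parent. As in LW, Section 6, this model is fitted by relative frequencies and least squares, both rational in the weights. Substituting them into the density uses only arithmetic, square roots and exponentials.

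In class (II), a component $\tau\subseteq\Gamma$ is a Gaussian regression. Any other component has discrete parents only. Each connected part $B$ of $\tau\cap\Gamma$ then has a discrete boundary in $G[\tau]$, which is complete because there is no forbidden path. Integrating out $x_B$ leaves a function of this boundary, and that function can be absorbed into the admissible discrete terms. The regression for $\tau$ thus splits into a log-linear regression for $\tau\cap\Delta$ and Gaussian regressions for the sets $B$, with freely varying parameters.

The likelihood equations of the Gaussian factors are rational in their canonical parameters. Those of the log-linear factors are rational in the exponentials of their canonical parameters. In these coordinates the unique solution is a semialgebraic function of $r$. It is also analytic, since a singular information matrix would make the likelihood constant along a line. Hence it is algebraic, and $\hat f_r(x)$ is an algebraic function times the exponential of an algebraic function. □

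An undirected marked graph is decomposable exactly when it is triangulated and has no forbidden path [Leimer (1989)]. We therefore obtain a converse to LW, Section 7.

**COROLLARY 6.2.** *For an undirected marked graph, the estimate is expressible by quadratures on every family if and only if the graph is decomposable. It is Liouvillian on every family if and only if the graph has no forbidden path.*

The smallest forbidden path, $\delta_1-\gamma-\delta_2$, is the second running example of LW. On the samples of Appendix B, the fitted correlation $\rho$ of the two discrete scores solves
$$\rho=\tanh\frac{r^2}{(1+\rho)(1+\rho-2r^2)}.$$
The negative assertions exclude formulas valid throughout a family. They make no claim about any individual sample.

## APPENDIX A

**Graph theory.** A marked graph has vertex set $\Delta\cup\Gamma$, and any two vertices are joined by at most one line or arrow. A *chain graph* has no *directed cycle*, that is, no cycle that contains an arrow and traverses all its arrows forward. Its *chain components* are the connected components formed by the lines. They can be ordered so that all arrows point forward.

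A *parent* of a set is a vertex outside it with an arrow into it, and $\mathrm{pa}(\tau)$ is the set of parents of $\tau$. The *skeleton* is obtained by replacing arrows with lines. The subgraph induced by $A$ is $G_A$.

A path or cycle is *chordless* if only consecutive vertices are adjacent. A *complex* is an induced subgraph $p\to v_1-\cdots-v_k\leftarrow p'$ with $k\ge1$.

An undirected graph is *triangulated* if it has no chordless cycle of length at least four. Such a graph has a *perfect numbering*, in which the preceding neighbours of each vertex form a complete set. The numbering can be chosen to begin with any given complete set, in any order [Golumbic (1980); Lauritzen (1996)].

## APPENDIX B

**Nonexistence of explicit estimates.** We use two facts from differential algebra.

First, an algebraic function expressible by quadratures has a solvable Galois group over $\mathbb C(r)$ [Khovanskii (2014)]. The reason is that a step of type 1 or 2 is either trivial, purely transcendental or a radical extension.

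The second fact is part of Rosenlicht (1976, Theorem 2). Its use below resembles the proof that the Lambert function is not Liouvillian [Bronstein, Corless, Davenport and Jeffrey (2008)].

**LEMMA B.1** (Rosenlicht). *Let $F\subseteq L$ be ordinary differential fields of characteristic zero with the same constants, with $L$ algebraic over $F(t)$ for some $t\in L$. Let $c_1,\dots,c_l$ be constants linearly independent over $\mathbb Q$. Suppose that $u_1,\dots,u_l\in L\setminus\{0\}$ and $v\in L$ satisfy $\sum c_ju_j'/u_j+v'\in F$.*

*If $t'\in F$, then all $u_j$ are algebraic over $F$. If $t'/t\in F$, then $v$ is algebraic over $F$, and there are integers $m_0\ne0,m_1,\dots,m_l$ such that every $u_j^{m_0}t^{m_j}$ is algebraic over $F$.*

We also need the covariance selection problem for a cycle of length $n\ge3$. Given numbers $r_e$ on its edges, there is at most one positive definite matrix $M(r)$ with unit diagonal, entries $r_e$ on the edges, and an inverse vanishing at all other off-diagonal positions [Dempster (1972)].

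**LEMMA B.2.** *Near $r=0$ the matrix $M(r)$ exists and is analytic and algebraic in $r$. If $n\ge4$, there is no point near $0$ at which all its entries are expressible by quadratures.*

PROOF. Give signs $s_v=\pm1$ a probability proportional to $\prod_{e=\{u,v\}}(1+t_es_us_v)$, with all $t_e$ small. Put $T=\prod t_e$. Expanding the product gives
$$\mathrm E(s_us_v)=\frac{t_{uv}^++t_{uv}^-}{1+T},\tag{B.1}$$
where $t_{uv}^\pm$ are the products of the $t_e$ along the two arcs between $u$ and $v$.

The conditional mean of $s_v$ given the other signs is an odd function of its two neighbours, and hence is linear in them. So the inverse of the matrix (B.1) has the required zeros. The map $t\mapsto r$ given by (B.1) on the edges is rational, with identity Jacobian at zero. This proves the first assertion.

For $n=4$, let the successive edge entries be $a,b,c,d$, and put $x=M_{13}$, $y=M_{24}$. With
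$$\xi=ab+cd,\qquad\eta=ad+bc,\qquad\zeta=ac+bd,$$
the two vanishing partial covariances give $x(1-y^2)=\xi-\zeta y$ and $y(1-x^2)=\eta-\zeta x$. Eliminating $x$ yields
$$(y-\eta)(1-y^2)^2+(\xi-\zeta y)(\zeta-\xi y)=0.\tag{B.2}$$
Specialize to $\xi=1$, $\zeta=0$, with $\eta$ an indeterminate. This is achieved by
$$a+c=1,\quad b+d=1+\eta,\quad(a-c)(b-d)=1-\eta,\quad(a-c)^2+(b-d)^2=1+(1+\eta)^2,$$
which can be solved by square roots over $\mathbb C(\eta)$. Equation (B.2) becomes
$$y^3(y^2-2)=\eta(1-y^2)^2.$$
This is irreducible over $\mathbb C(\eta)$, and its local monodromy at $\eta=0$ is a 3-cycle. Its Galois group therefore contains $A_5$, and still does after adjoining square roots. The group of a separable specialization embeds in that of the monic polynomial (B.2). Hence $M_{24}$ is not solvable over $\mathbb C(r)$.

For $n>4$, regard the entries of $M$ as elements of $\mathbb C(t)$, and consider the valuation along $t_n=1$. On this divisor $r_n=1$, and (B.1) reduces to the formulas for the cycle of length $n-1$. The residues of $r_1,\dots,r_{n-1}$ are algebraically independent, so the residue field of $\mathbb C(r)$ is $\mathbb C(r_1,\dots,r_{n-1})$.

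In characteristic zero, the residue extension of a solvable Galois extension is solvable, its group being a quotient of a decomposition subgroup. Solvability of all entries for length $n$ would thus imply solvability for length $n-1$. Induction completes the proof. □

We next construct the samples. Let $A$ be a chordless path, or a chordless cycle of length at least four, in $G[\tau]$, and suppose that $A$ meets $\tau$. The set $R=A\cap\mathrm{pa}(\tau)$ has at most two vertices, and these are adjacent in $G[\tau]$.

For discrete $v$ put $\nu_v=\mu_v$. For continuous $v$ let $\nu_v$ be a symmetric law of variance one with finite support containing at least three points. Unless stated otherwise, it has mass $3/4$ at $0$ and mass $1/8$ at each of $\pm2$. On the product of the supports, use the weights
$$w_r(x)=\prod_{v\in V}\nu_v(x_v)\Big(1+\sum_{e=\{u,v\}}r_es_us_v\Big),\tag{B.3}$$
where $e$ runs over the edges of $A$. Under $w_r$ we have $\mathrm E s_v^2=1$, and $\mathrm E s_us_v=r_e$ on each such edge.

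**LEMMA B.3.** *For small $r$, (B.3) is a family of samples. The fitted regression for $\tau$ is proportional to*
$$\mu_\tau\exp\Big(\sum_{e=\{u,v\}\ne R}J_es_us_v+\sum_{v\in A\cap\tau\cap\Gamma}\kappa_vs_v^2\Big),\tag{B.4}$$
*with analytic coefficients and $J_e=r_e+O(|r|^2)$. Let $\hat w$ be the product of this regression and the marginal of $w_r$ on $\mathrm{pa}(\tau)$. Under $\hat w$, the second moment matrix $\hat M$ of the scores on $A$ has unit diagonal and entries $r_e$ on the edges.*

PROOF. A polynomial of degree at most two in each continuous variable is determined by its values on the support of $w_r$. The information matrix of every component is therefore positive definite, and the log likelihood is strictly concave. At $r=0$ the density $\mu_V$ solves the likelihood equations. The implicit function theorem gives a unique estimate for small $r$.

The same argument applies within the subfamily (B.4). It gives coefficients for which $w_r$ and $\hat w$ agree on the expectations of the statistics in (B.4). At $r=0$ the information matrix of this subfamily is diagonal, with entry one for each $J_e$, and this gives the expansion. Moments within $R$ agree by construction.

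It remains to check that $w_r$ and $\hat w$ agree on every admissible term. Under both laws, the variables of $G[\tau]$ outside $A$ are independent of each other and of $X_A$. They have the same discrete laws and the same first two continuous moments. Under both laws, given the scores, the discrete variables of $A$ are independent with laws $\mu_v(\cdot\mid s_v)$. Each of their indicators may thus be replaced by the same affine function of its score.

A complete set meets $A$ in at most an edge. We are left with the expectations of $1$, $s_v$, $s_v^2$, $s_us_v$ and $s_us_v^2$, for adjacent $u,v\in A$. Those of odd degree vanish, because both laws are invariant under reversing all scores on $A$. The others have already been matched. □

PROOF OF THE NEGATIVE ASSERTION IN (II). Let $A$ be a chordless cycle of length at least four in $G[\tau]$. Call $v\in A$ *linear* if, under $\hat w$, the conditional mean of $s_v$ given the other scores on $A$ is linear in its two neighbours. The row of $\hat M^{-1}$ belonging to a linear vertex vanishes outside that vertex and its neighbours.

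By (B.4), every continuous vertex of $A\cap\tau$ is linear. So is every discrete vertex of $A\cap\tau$ with two discrete neighbours. If $\tau\subseteq\Gamma$ or $A\subseteq\Delta$, the nonlinear vertices therefore lie in $R$.

In the remaining case $\mathrm{pa}(\tau)\subseteq\Delta$, the nonlinear vertices are discrete, and $A$ contains a continuous vertex. If $A$ has two or more discrete vertices, a maximal run of continuous vertices ends at two distinct discrete ones. These are adjacent, since there is no forbidden path. As $A$ is chordless, they are its only discrete vertices.

In every case the nonlinear vertices are pairwise adjacent. Hence $\hat M^{-1}$ vanishes at all nonadjacent pairs, and $\hat M=M(r)$. The entries of $\hat M$ are obtained from $r$ and the coefficients in (B.4) by finite sums and Gaussian moment formulas. If the estimate were expressible by quadratures, these entries would be too, contrary to Lemma B.2. □

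PROOF OF (III). If there is an exposed vertex, let $A$ be a chordless path (3.1). Otherwise let $A$ be a forbidden path in some $G[\tau]$. One of its ends then lies in $\tau$, so $\mathrm{pa}(\tau)\subseteq\Delta$ and its interior lies in $\tau$. In both cases
$$A=(p,\gamma_1,\dots,\gamma_k,\delta),$$
where $\delta\in\tau\cap\Delta$ and all $\gamma_j\in\tau\cap\Gamma$. The vertex $p$ is discrete or is a continuous parent. Put every $r_e$ equal to a single parameter $r$, and suppose that the estimate is Liouvillian at some small value of $r$.

*Case $k\ge1$.* Given $(s_p,s_\delta)$, the interior variables are Gaussian under $\hat w$, with a linear mean and a constant tridiagonal concentration matrix $K$. Integrating them out shows that the conditional law of $s_\delta$ given $s_p$ is proportional to $\exp(\beta s_ps_\delta)$, where
$$\beta=J_{p\gamma_1}(K^{-1})_{1k}J_{\gamma_k\delta}=\frac{\prod_eJ_e}{\det K}.$$
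Thus $\beta$ is Liouvillian, and it is nonconstant because $\beta=r^{k+1}\{1+O(r)\}$. The moment $\rho=\hat M_{p\delta}$ equals $\tanh\beta$ if $p$ is discrete and $\frac12\tanh2\beta$ if $p$ is continuous. In both cases it is a nonconstant rational function of $e^\beta$.

Close the path to a cycle by adding the edge $\{p,\delta\}$. The interior vertices are linear, so $\hat M$ is the matrix $M(r,\dots,r,\rho)$ of Lemma B.2. Inversion in blocks gives
$$\beta=(\hat M^{-1})_{p\delta}+\frac{\rho}{1-\rho^2}=\Phi(r,\rho),$$
where $\Phi$ is an analytic algebraic function of two independent variables near zero. Since $M^{-1}$ vanishes wherever $M$ is unspecified, the formula $d\log\det M=\mathrm{tr}(M^{-1}dM)$ gives
$$\Phi(r,\rho)=\frac12\frac{\partial}{\partial\rho}\log\frac{\det M(r,\dots,r,\rho)}{1-\rho^2}.$$
If $\Phi$ did not depend on $\rho$, then for fixed $r$ the algebraic function $\det M/(1-\rho^2)$ would be a multiple of $e^{2\Phi\rho}$. This forces $\Phi=0$, whereas $\beta\not\equiv0$.

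The irreducible polynomial relation $P(r,\rho,\beta)=0$ satisfied by $\Phi$ therefore involves both $\rho$ and $\beta$. Its coefficients as a polynomial in either of these variables are coprime polynomials in two variables. They have finitely many common zeros, and so cannot all vanish along our curve. Consequently, over any field containing $\mathbb C(r)$, the function $\beta(r)$ is algebraic if and only if $e^{\beta(r)}$ is.

Take a tower containing both functions, and let $j$ be the least index for which they are algebraic over $F_j$. If $j>0$, the $j$th step is of type 1 or 2. Apply Lemma B.1 with $F=F_{j-1}$, $c_1=1$, $u_1=e^\beta$ and $v=-\beta$. It makes one of the two functions, and hence both, algebraic over $F_{j-1}$. Thus $j=0$.

On a compact Riemann surface carrying both functions, $du_1/u_1=d\beta$ has no residues. So $u_1$ has no zeros or poles and is constant. This contradicts the nonconstancy of $\beta$.

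*Case $k=0$.* Now $p$ is a continuous parent of $\delta$. Choose $\nu_p$ with mass $1/4$ at each of $0,\pm1$ and mass $1/8$ at each of $\pm\sqrt2$. With $\beta=J_{p\delta}$, $u_1=e^{2\beta}$ and $u_2=e^{2\sqrt2\beta}$, the likelihood equation is
$$r=\frac12\,\frac{u_1-1}{u_1+1}+\frac{\sqrt2}{4}\,\frac{u_2-1}{u_2+1}.\tag{B.5}$$
Over any field containing $\mathbb C(r)$, each of $u_1,u_2$ is therefore algebraic if and only if the other is. Moreover
$$\sqrt2\,u_1'/u_1-u_2'/u_2=0.$$

Again take a tower containing both, and let $j$ be the least index for which they are algebraic over $F_j$. Suppose that $j>0$, and apply Lemma B.1 with constants $\sqrt2,-1$ and $v=0$. A step of type 1 contradicts minimality.

For a step of type 2, the lemma gives $u_l=a_lT^{n_l}$ for $l=1,2$. Here $T$ is a root of the adjoined element and is transcendental over $F_{j-1}$, and the $a_l$ are nonzero and algebraic over $F_{j-1}$. Both integers $n_l$ are nonzero by minimality. Equation (B.5) is then an identity of rational functions in $T$. Letting $T\to\infty$ gives $r=\pm\frac12\pm\frac{\sqrt2}{4}$, which is impossible because $r$ is not constant.

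Hence $j=0$. On a compact Riemann surface carrying $u_1$ and $u_2$, comparison of residues gives $\sqrt2\,\mathrm{ord}\,u_1=\mathrm{ord}\,u_2$ at every point. All orders vanish, so both functions are constant, contrary to (B.5). This completes the proof of Theorem 6.1. □
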